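# Efficient estimation of varextropy from doubly truncated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the interval varextropy of a lifetime from $n$ doubly truncated observations whose truncation limits are chosen sequentially. The exact asymptotic minimax risk is obtained. It is $\sigma^2/n$, where $\sigma$ is the norm of the influence function in the Hardy space $H^1$, in place of the usual $L^2$ norm. An asymptotically normal estimator attains this bound. It needs only a logarithmic modulus of smoothness, of order $\gamma>1/2$, whereas an ordinary sample needs Hölder smoothness $1/4$ for the root-$n$ rate. For $\gamma\le 1/2$ the root-$n$ rate is impossible. The same results hold for extropy, entropy and varentropy. The interval varextropy and the interval varentropy decide exactly when truncation lowers the information bound for extropy and entropy.

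## 1. Introduction and Preliminaries

Let $X$ be a lifetime with density $f$ and distribution function $F$. Its entropy and varentropy are the mean and variance of $-\log f(X)$. Its extropy (Lad et al., 2015) and varextropy (Vaselabadi et al., 2021) are the mean and variance of $-f(X)/2$:
$$J(X)=-\frac12\int f^2,\qquad V(X)=\frac14\int f^3-\frac14\Big(\int f^2\Big)^2. \tag{1.1}$$

For the doubly truncated variable $X_{t_1,t_2}=(X\mid t_1<X<t_2)$, Buono et al. (2023) studied the extropy and Sharma and Kundu (2023) the varentropy. Zamini et al. (2024) introduced the interval varextropy
$$IV(t_1,t_2)=V(X_{t_1,t_2}) \tag{1.2}$$
and studied the almost sure consistency of three estimators of it. Their work leads to two questions. How accurately can (1.2) be estimated? What does its behavior as a function of the interval mean for inference?

For an ordinary random sample, the first question belongs to a classical theory. Smooth integral functionals of a density can be estimated at the root-$n$ rate if $f$ has Hölder smoothness at least $1/4$, and in general not below it (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). The best asymptotic variance is the variance of the influence function (Laurent, 1996; Berrett and Samworth, 2023).

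Here the observations are themselves doubly truncated. A *window* is an open interval $I\subset(t_1,t_2)$. At step $i\le n$ the statistician chooses a window $I_i$, using the earlier data and auxiliary randomness, and receives a new observation $X_i$ with the law of $(X\mid X\in I_i)$. A *procedure* is a rule for these choices together with an estimator. The choice $I_i\equiv(t_1,t_2)$ is called *plain sampling*. Only the observations received are counted, as when records are drawn from a register by a range query.

Gill et al. (1988) developed the large sample theory for finitely many selection rules fixed in advance, and Armstrong (2022) gave efficiency bounds for sequential designs based on covariates. On a set of $N$ points, sampling from chosen conditional laws was introduced by Canonne et al. (2015) and Chakraborty et al. (2016). With intervals as conditions, testing uniformity at distance $\varepsilon$ needs $\Omega(\log N/\log\log N)$ observations (Canonne et al., 2015), and $\tilde O(\varepsilon^{-2}\log N)$ suffice (Adar et al., 2024). Adar (2025) studied the estimation of single probabilities. We know of no efficiency bound or smoothness threshold for density functionals under this kind of sampling.

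**Notation.** An affine change of variable takes $(t_1,t_2)$ to $(0,1)$ and multiplies (1.2) by $(t_2-t_1)^2$. From now on $X$ is the truncated and rescaled lifetime, $f$ is its density on $(0,1)$, and $F(I)=\int_If$. We consider functionals
$$\Psi(f)=G(T(f)),\qquad T(f)=\int_0^1\varphi(f(x))\,dx, \tag{1.3}$$
where $\varphi:(0,\infty)\to\mathbb R^p$ is $C^4$ and $G:\mathbb R^p\to\mathbb R$ is $C^2$. All four measures above have this form. Up to an additive constant, the influence function is
$$\psi_f=\nabla G(T(f))\cdot\varphi'(f).$$
It equals $\frac34f^2-f\int f^2$ for varextropy, $-f$ for extropy and $-\log f-1$ for entropy.

Let $f_\ell$ be obtained by averaging $f$ over the dyadic intervals of length $2^{-\ell}$. For $\gamma>0$ and $M\ge2$, let $\mathcal F_\gamma(M)$ be the set of densities with
$$1/M\le f\le M,\qquad \|f-f_\ell\|_2\le M\ell^{-\gamma}\quad(\ell\ge1). \tag{1.4}$$
This set is compact in $L^2$. A density bounded away from zero belongs to it, for every $\gamma$ and a suitable $M$, if it is Hölder continuous of any positive order or has bounded variation. Constants $c,C$ may depend on $M,\gamma,\varphi,G$.

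Our main result is that for $\gamma>1/2$ the local asymptotic minimax risk over all procedures is $\sigma^2(f)/n$, where
$$\sigma(f)=\sup\big\{\operatorname{Cov}_f(\psi_f(X),g(X)):\ \operatorname{Var}_f(g(X)\mid X\in I)\le1\text{ for all windows }I\big\}. \tag{1.5}$$

Section 2 proves the lower bound, relates it to the interval varextropy, and gives examples. Section 3 constructs a procedure that attains it. Section 4 shows that the condition $\gamma>1/2$ is necessary, and that plain sampling gives only a logarithmic rate on the same classes.

## 2. The Information Bound under Double Truncation

For a density with $1/M\le f\le M$ and for $g,\psi\in L^2$, put
$$\|g\|_{*,f}^2=\sup_I\operatorname{Var}_f(g(X)\mid X\in I),\qquad \sigma_f(\psi)=\sup_{\|g\|_{*,f}\le1}\operatorname{Cov}_f(\psi,g). \tag{2.1}$$
Thus $\sigma(f)=\sigma_f(\psi_f)$. The seminorm $\|\cdot\|_{*,f}$ is that of bounded mean oscillation (BMO). Writing $1$ for the uniform density, we have
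$$\|u\circ F\|_{*,f}=\|u\|_{*,1}. \tag{2.2}$$

A *decomposition* of $\psi$ is a finite sum $\psi-E_f\psi=\sum_Ia_I$, where $a_I\in L^2$ vanishes outside the window $I$ and $\int a_If=0$. Its *cost* is
$$\sum_Ic_I,\qquad c_I=\Big(F(I)\int a_I^2f\Big)^{1/2}. \tag{2.3}$$
Merging terms with the same window does not increase the cost.

### 2.1. Some Properties of the Bound

The first theorem identifies $\sigma_f$ with the atomic $H^1$ norm. It is the elementary part of the $H^1$–BMO duality (Fefferman, 1971; Coifman and Weiss, 1977). Here it plays the role that the theorem of Elfving (1952) plays in optimal design.

**Theorem 1.** *The number $\sigma_f(\psi)$ is the infimum of the costs of the decompositions of $\psi$. The supremum defining it is attained. It is unchanged if $g$ is restricted to functions $u\circ F$ with $u$ Lipschitz.*

**Proof.** Write $g_I=E_f(g(X)\mid X\in I)$, and let $N(\psi)$ be the infimum of the costs. By the Cauchy–Schwarz inequality,
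$$\Big|\int a_Igf\Big|=\Big|\int_Ia_I(g-g_I)f\Big|\le c_I\|g\|_{*,f}. \tag{2.4}$$
Hence $\sigma_f\le N$.

On the centered functions in $L^2(f)$, $N$ is a seminorm. It is at most the $L^2(f)$ norm, because $(0,1)$ is a window. The Hahn–Banach and Riesz theorems give a centered $g$ with $\int\psi gf=N(\psi)$ and $\int agf\le N(a)$ for all centered $a$. Taking $a=(g-g_I)1_I$ yields
$$F(I)\operatorname{Var}_f(g\mid I)\le F(I)\operatorname{Var}_f(g\mid I)^{1/2}.$$
So $\|g\|_{*,f}\le1$, which proves the first two assertions.

Let $u=g\circ F^{-1}$. Clipping $u$ at $\pm A$ increases no conditional variance, and the clipped function tends to $u$ in $L^2$ as $A\to\infty$. We may therefore assume that $u$ is bounded. The function
$$u^\eta(z)=\int_0^1u((1-\eta)z+\eta s)\,ds$$
is Lipschitz and tends to $u$ in $L^2$ as $\eta\to0$. Affine maps take intervals to intervals, so Minkowski's inequality gives $\|u^\eta\|_{*,1}\le1$. ∎

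The next theorem shows that no choice of windows can improve on $\sigma^2(f)$.

**Theorem 2.** *Let $\gamma>0$ and $f\in\mathcal F_\gamma(M')$ with $M'<M$. Then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{\substack{\tilde f\in\mathcal F_\gamma(M)\\ \|\tilde f-f\|_\infty\le A/\sqrt n}}nE_{\tilde f}\big(\hat\Psi-\Psi(\tilde f)\big)^2\ \ge\ \sigma^2(f), \tag{2.5}$$
*where the infimum is over all procedures with $n$ observations.*

**Proof.** Fix a Lipschitz $g$ with $\|g\|_{*,f}\le1$. Put $r^t=e^{tg}/E_fe^{tg}$ and $f^t=fr^t$. Both $\|r^t-1\|_\infty$ and the Lipschitz constant of $r^t$ are $O(|t|)$. Therefore
$$\|f^t-(f^t)_\ell\|_2\le\|fr^t-f_\ell\,(r^t)_\ell\|_2\le(1+O(|t|))M'\ell^{-\gamma}+O(|t|)2^{-\ell},$$
and $f^t\in\mathcal F_\gamma(M)$ for small $|t|$. The function $\chi(t)=\Psi(f^t)$ is $C^1$, with $\chi'(0)=\operatorname{Cov}_f(\psi_f,g)$.

For any procedure, the likelihood ratio of $f^t$ to $f$ is $\prod_i e^{tg(X_i)}/E_f(e^{tg}\mid I_i)$. It is smooth in $t$, with locally bounded derivatives. The score is the sum of the martingale differences $g(X_i)-E_{f^t}(g\mid I_i)$. So the Fisher information satisfies
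$$\mathcal I(t)\le n\sup_I\operatorname{Var}_{f^t}(g\mid I)\le ne^{2|t|\|g\|_\infty}.$$

Let $\rho$ be the density proportional to $\cos^2(\pi t\sqrt n/(2a))$ on $|t|\le a/\sqrt n$. Its Fisher information is $\pi^2n/a^2$. The van Trees inequality (Gill and Levit, 1995) states that
$$\int E_{f^t}(\hat\Psi-\chi(t))^2\rho(t)\,dt\ge\frac{(\int\chi'\rho)^2}{\int\mathcal I\rho+\pi^2n/a^2}.$$
Multiply by $n$, and let $n\to\infty$ and then $a\to\infty$. The left side of (2.5) is thus at least $\operatorname{Cov}_f(\psi_f,g)^2$. Theorem 1 completes the proof. ∎

We now compare $\sigma^2(f)$ with $\operatorname{Var}_f\psi_f$, the information bound of plain sampling.

**Theorem 3.** *We have $\sigma^2(f)\le\operatorname{Var}_f\psi_f$. Equality holds if and only if $\operatorname{Var}_f(\psi_f\mid I)\le\operatorname{Var}_f\psi_f$ for every window $I$. In particular:*

*(i) For extropy, equality holds if and only if*
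$$(F(b)-F(a))^2\,IV(a,b)\le V(X)\qquad\text{for all }0\le a<b\le1.$$

*(ii) For entropy, equality holds if and only if no interval varentropy exceeds the varentropy of $X$.*

**Proof.** Let $v=\operatorname{Var}_f\psi_f$. The case $v=0$ is trivial, so assume $v>0$ and put $g_0=(\psi_f-E_f\psi_f)/\sqrt v$. If $\|g\|_{*,f}\le1$, then $\operatorname{Var}_fg\le1$. Hence $\operatorname{Cov}_f(\psi_f,g)\le\sqrt v$, with equality exactly when $g-E_fg=g_0$. Since the supremum in (2.1) is attained, $\sigma^2(f)=v$ if and only if $\|g_0\|_{*,f}\le1$.

For $I=(a,b)$ we have $\operatorname{Var}_f(f(X)\mid I)=4F(I)^2IV(a,b)$, and $\operatorname{Var}_f(\log f(X)\mid I)$ is the interval varentropy. This gives (i) and (ii). ∎

**Example 2.1.** Let $f$ be constant on $(0,x_0)$ and on $(x_0,1)$, with $q=F(x_0)\le1/2$. Let $\tau$ be the jump of $\psi_f$ at $x_0$. We show that
$$\sigma^2(f)=\tau^2q^2\log^2\frac e{2q},\qquad\text{whereas}\qquad\operatorname{Var}_f\psi_f=\tau^2q(1-q).$$

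By (2.2), it suffices to compute $\sigma_1(1_{(0,q)})$. Let $u(z)$ equal $1$ on $(0,q)$, $-1$ on $(q,2q)$, and $-1-\log(z/2q)$ on $(2q,1)$. Functions of this type are extremal for the John–Nirenberg inequality (Vasyunin and Volberg, 2014).

For $s\ge2q$, the mean of $u$ on $(0,s)$ is $\bar u_s=u(s)+1$ and its variance is $1$. So $y=u-u(s)$ satisfies $\int_0^sy(y-2)=0$. Since $y$ is nonnegative and nonincreasing on $(0,s)$, it follows that $\int_a^sy(y-2)\le0$ for every $a<s$. Thus $(y-1)^2$ has mean at most $1$ on $(a,s)$. Also $|u|\le1$ on $(0,2q)$. Hence $\|u\|_{*,1}\le1$, and $u$ gives the lower bound $q(1-\bar u_1)=q\log(e/2q)$.

Conversely, let $\mu$ have density $q/s^2$ on $(2q,1)$ and an atom of mass $q$ at $1$. Direct integration gives
$$1_{(0,q)}-q=\int(u-\bar u_s)1_{(0,s)}\,\mu(ds).$$
By (2.4), $\sigma_1(1_{(0,q)})\le\int s\,\mu(ds)=q\log(e/2q)$.

For $\tau\ne0$, the ratio of the two variances is about $0.24$ at $q=0.01$, and it tends to $0$ with $q$.

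**Example 2.2.** Let the original lifetime be exponential with rate $\lambda$, and put $\beta=\lambda(t_2-t_1)$. Then $f(X)=\frac\beta2\coth\frac\beta2+\beta w$, where $w=\frac12-F(X)$ is uniform on $(-\frac12,\frac12)$. Hence $IV(a,b)=\beta^2/48$ for every window, and truncation does not lower the bound for extropy.

For varextropy, $\psi_f$ is an affine function of $w^2+rw$, where $r=\frac13\coth\frac\beta2>\frac13$. The largest variance of $w^2+rw$ over windows of probability $s$ is
$$h(s)=\frac{(r+1-s)^2s^2}{12}+\frac{s^4}{180}.$$
We have $h'(s)=\frac{s^3}6(y^2-y+\frac2{15})$, where $y=(r+1-s)/s\ge r$. So $h$ is maximal at $s=1$ exactly when $r\ge\frac12(1+\sqrt{7/15})$. Consequently, further truncation lowers the bound for $IV(t_1,t_2)$ if and only if $\lambda(t_2-t_1)>\beta_0$, where $\coth(\beta_0/2)=\frac32(1+\sqrt{7/15})$, that is, $\beta_0\approx0.838$.

## 3. An Efficient Estimator

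Only the values of $\varphi$ near $[1/M,M]$, and those of $G$ near the convex hull of $\varphi([1/M,M])$, affect $\Psi$ and $\psi_f$. We may therefore assume that $\varphi$ and $G$ are defined everywhere and have compact support.

We split $T(f)$ into a finite-dimensional part $T(f_K)$ and a remainder
$$R_K=T(f)-T(f_K).$$
With plain sampling, the remainder is the source of the threshold $1/4$. The next theorem shows that short windows allow it to be estimated at negligible cost.

The proof uses the randomized debiasing of Blanchet and Glynn (2015). Probing a random dyadic interval with a geometric range of sample sizes is a form of Levin's work investment method, which Adar et al. (2024) used for testing.

**Theorem 4.** *Let $\gamma>1/2$ and $\alpha=\min(\gamma-\frac12,1)$. For all sufficiently large $K$ and $m$, there is a procedure $\hat R$ with at most $m$ observations, not depending on $\gamma$, such that*
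$$\sup_{f\in\mathcal F_\gamma(M)}E_f|\hat R-R_K|^2\le\frac C{K^\alpha m}.$$

**Proof.** For a dyadic interval $v$ of length $2^{-\ell}$, let $f_v$ be the average of $f$ on $v$. Let $f_v(1+\theta_v)$ and $f_v(1-\theta_v)$ be the averages on its two halves. By recording the half in which an observation from the window $v$ falls, we obtain a random sign with mean $\theta_v$.

Taylor's formula gives
$$T(f_{\ell+1})-T(f_\ell)=2^{-\ell}\sum_v\theta_v^2\,\Gamma(f_v,\theta_v), \tag{3.1}$$
where
$$\Gamma(y,\theta)=\frac{y^2}2\int_{-1}^1(1-|s|)\varphi''(y(1+s\theta))\,ds.$$
After multiplication by a smooth cut-off equal to $1$ on $[0,M]\times[-1,1]$, the function $\Gamma$ is $C^2$ with compact support.

Put $e_\ell=2^{-\ell}\sum_v\theta_v^2$. Then $e_\ell\le M^2\|f_{\ell+1}-f_\ell\|_2^2$, so by orthogonality
$$\sum_{i\ge\ell}e_i\le M^4\ell^{-2\gamma}. \tag{3.2}$$
In the steps below, every use of data is a use of new observations.

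*Step 1: an unbiased estimator of $\Gamma(f_v,\theta_v)$.* Let $(0,1)=v_0\supset\dots\supset v_\ell=v$ be the dyadic intervals containing $v$. Take $\ell$ observations from each $v_{i-1}$, and let $\hat p_i$ be the fraction that fall in $v_i$. Its mean $p_i$ is at least $1/(2M^2)$. Hence $\hat p_i/p_i-1$ is bounded, centered and has variance at most $C/\ell$, so $E(\hat p_i/p_i)^4\le1+C/\ell$.

It follows that $Y=\prod_{i\le\ell}2\hat p_i$ has mean $f_v$ and $EY^4\le C$. Adjoining one sign from $v$, we get a vector $Z$ with mean $(f_v,\theta_v)$ and $E|Z|^4\le C$. It uses $\ell^2+1$ observations.

Let $A_0=\Gamma(Z)$. For $r\ge1$, let $Z'$ and $Z''$ be independent averages of $2^{r-1}$ copies of $Z$, and put
$$A_r=\Gamma\Big(\frac{Z'+Z''}2\Big)-\frac{\Gamma(Z')+\Gamma(Z'')}2.$$
Then $|A_r|\le C|Z'-Z''|^2$, so $E|A_r|^2\le C4^{-r}$. The series $\sum_rEA_r$ telescopes, and by the law of large numbers its sum is $\Gamma(f_v,\theta_v)$.

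Draw $r\ge0$ with probability $2\cdot3^{-r-1}$ and return $\hat\Gamma_v=3^{r+1}A_r/2$. This estimator is unbiased, satisfies $E|\hat\Gamma_v|^2\le C$, and uses at most $C\ell^2$ observations on average.

*Step 2: an unbiased estimator of $\theta_v^2\Gamma(f_v,\theta_v)$.* Let $\ell\ge2$, $k=\lceil4\log_2\ell\rceil$ and $\theta=\theta_v$. For $0\le i<k$, let $\bar\theta_i$ be the mean of a batch of $2^i$ signs from $v$. Let $N$ be the first $i$ with $2^i\bar\theta_i^2>8k$, and let $N=k$ if there is none.

By Hoeffding's inequality, outside an event of probability at most $2ke^{-k}\le C2^{-k}$,
$$2^{i/2}|\bar\theta_i-\theta|\le\sqrt{2k}\qquad\text{for all }i<k.$$
When these inequalities hold, $N<k$ implies $2^N\theta^2\ge2k$, and $N\ge1$ implies $2^{N-1}\theta^2\le18k$. Since $0\le N\le k$ always, we obtain
$$E\,2^{-N}\le\theta^2+C\ell^{-4},\qquad \theta^4E\,2^N\le Ck\theta^2. \tag{3.3}$$

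We do not draw all the batches. Choose $i\in\{0,\dots,k\}$ with probability $2^{-i-1}$; with the remaining probability return $W_v=0$. Draw only the batches of index at most $i$, which decide whether $N=i$. If $N\ne i$, return $W_v=0$. If $N=i$, draw two more batches of $2^i$ signs, with means $\theta'$ and $\theta''$, and return
$$W_v=2^{i+1}\theta'\theta''\hat\Gamma_v.$$
Then $EW_v=\theta^2\Gamma(f_v,\theta)$. By (3.3),
$$E|W_v|^2\le C\sum_i2^iP(N=i)(\theta^2+2^{-i})^2\le C(\theta^2\log\ell+\ell^{-4}). \tag{3.4}$$
The expected number of observations is at most
$$\sum_{i\le k}2^{-i-1}\big(2^{i+2}+C\ell^2P(N=i)\big)\le C(\log\ell+\ell^2\theta^2). \tag{3.5}$$

*Step 3: summing over the scales.* Draw $\ell\ge2$ with probability $\pi_\ell$ proportional to $1/(\ell\log^3\ell)$. If $\ell<K$, return $W=0$. Otherwise choose $v$ uniformly among the dyadic intervals of length $2^{-\ell}$, and return $W=W_v/\pi_\ell$.

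Use (3.4), and apply (3.2) to each block $2^rK\le\ell<2^{r+1}K$. This gives
$$E|W|^2\le C\sum_{\ell\ge K}\ell(\log\ell)^4(e_\ell+\ell^{-4})\le CK^{-\alpha}.$$
Since $f_\ell\to f$ in $L^2$, (3.1) gives $EW=R_K$. By (3.5), the expected number of observations is at most
$$C\sum_{\ell\ge K}\Big(\frac1{\ell\log^2\ell}+\ell e_\ell\Big).$$
This is at most $1$ for large $K$, uniformly in $f$.

*Step 4: a fixed sample size.* Make successive attempts $a=1,\dots,\lfloor m^{1/3}\rfloor$. Attempt $a$ tries to generate $r_a=\lfloor m/(2a(a+1))\rfloor$ copies of $W$. It is abandoned if it needs more than $m/(a(a+1))$ observations, which has probability at most $1/2$ by Markov's inequality. At most $m$ observations are used in all.

Let $\hat R$ be the average from the first completed attempt, or $0$ if there is none. The attempts are independent and $|R_K|^2\le E|W|^2$, so
$$E|\hat R-R_K|^2\le E|W|^2\Big(\sum_a\frac{2^{1-a}}{r_a}+2^{-\lfloor m^{1/3}\rfloor}\Big)\le\frac C{K^\alpha m}.\qquad∎$$

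Call a function a *$K$-step function* if it is constant on the dyadic intervals of length $2^{-K}$. Call a window *aligned* if its endpoints are multiples of $2^{-K}$. For $K$-step functions $f$ and $\psi$, let $\sigma_f^K(\psi)$ be the least cost of a decomposition into $K$-step functions on aligned windows. It is the value of a finite-dimensional convex program, and the minimum is attained.

**Lemma 1.** *Let $f^{(n)}\to f$ and $\psi^{(n)}\to\psi$ in $L^2$, where the $f^{(n)}$ are densities with values in $[1/M,M]$. Then $\sigma_{f^{(n)}}(\psi^{(n)})\to\sigma_f(\psi)$. If $f^{(n)}$ and $\psi^{(n)}$ are $K_n$-step functions and $K_n\to\infty$, then also $\sigma^{K_n}_{f^{(n)}}(\psi^{(n)})\to\sigma_f(\psi)$.*

**Proof.** Let $u$ be Lipschitz with $\|u\|_{*,1}\le1$. By (2.2), $u\circ F^{(n)}$ is admissible in (2.1) for $f^{(n)}$, and it converges uniformly to $u\circ F$. Theorem 1 and the inequality $\sigma^K\ge\sigma$ show that both lower limits are at least $\sigma_f(\psi)$.

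For the upper limits, fix a decomposition $\sum a_I$ of $\psi$ under $f$. For the second assertion, first replace $a_I$ by its dyadic average of level $K_n$, and $I$ by the smallest aligned window containing it. In both cases, subtract a constant on each window to center the term under $f^{(n)}$. The new terms tend to $a_I$ in $L^2$, and their costs tend to $c_I$. The difference between $\psi^{(n)}-E_{f^{(n)}}\psi^{(n)}$ and their sum is centered and tends to $0$ in $L^2$. Assigning it to the window $(0,1)$ gives a decomposition whose cost tends to $\sum c_I$. ∎

We can now define the estimator for large $n$. Set
$$K=\lfloor\tfrac1{20}\log_2n\rfloor,\quad D=2^K,\quad m=\lfloor n/\log K\rfloor,\quad n_1=\lceil n^{3/4}\rceil,\quad n_2=n-m-n_1-D^2.$$

• **First Stage.** Compute $\hat R$ of Theorem 4 from $m$ observations.

• **Second Stage.** Take $n_1$ observations from $(0,1)$ and form their histogram on $D$ equal cells. Let $\hat f$ be its $L^2$ projection on the convex set of $K$-step densities with values in $[1/M,M]$. Put
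$$\hat\psi=\nabla G(T(\hat f)+\hat R)\cdot\varphi'(\hat f),\qquad\hat\sigma=\sigma^K_{\hat f}(\hat\psi).$$
Let $\sum a_I$ be an optimal decomposition, for definiteness the one of least Euclidean norm. Let $c_I$ be its costs under $\hat f$, and discard the zero terms. At most $D^2$ terms remain.

• **Third Stage.** Take $n_I=\lceil n_2c_I/\hat\sigma\rceil$ observations from each remaining window $I$, and let $\bar a_I$ be the average of $a_I$ over them. Define
$$\hat\Psi_n=G(T(\hat f)+\hat R)+\sum_I\hat F(I)\,\bar a_I. \tag{3.6}$$

This procedure uses at most $n$ observations and does not depend on $\gamma$. The following theorem is our main result.

**Theorem 5.** *For every $\gamma>1/2$,*
$$\sup_{f\in\mathcal F_\gamma(M)}\Big|\,nE_f\big(\hat\Psi_n-\Psi(f)\big)^2-\sigma^2(f)\Big|\longrightarrow0,$$
*and equality holds in (2.5). Moreover, for each $f\in\mathcal F_\gamma(M)$,*
$$\sqrt n\,\big(\hat\Psi_n-\Psi(f)\big)\xrightarrow{d}N(0,\sigma^2(f)),\qquad\hat\sigma\xrightarrow{p}\sigma(f).$$

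**Proof.** Put $\Delta=\|\hat f-f_K\|_\infty\le M$. Each value of the histogram has fourth central moment at most $D^4/n_1^2$. Projection does not increase the $L^2$ distance to $f_K$, and $\Delta\le\sqrt D\|\hat f-f_K\|_2$. Together with Theorem 4, this gives, uniformly in $f$,
$$E\Delta^4\le D^6/n_1^2=o(1/n),\qquad E|\hat R-R_K|^2=o(1/n). \tag{3.7}$$

Condition on the first two stages. Since $a_I$ is a $K$-step function and $\int a_I\hat f=0$,
$$E\big[\hat F(I)\bar a_I\big]=\frac{\hat F(I)}{F(I)}\int a_I(f_K-\hat f).$$
The ratio is $1+O(\Delta)$. The integral is at most $M\Delta\int|a_I|\hat f\le M\Delta c_I$ in absolute value. Also $\sum c_I=\hat\sigma\le\|\hat\psi\|_\infty\le C$. Hence the sum in (3.6) has conditional mean
$$\int\hat\psi\,(f_K-\hat f)+O(\Delta^2).$$
By Taylor's formula,
$$G(T(f_K)+\hat R)=G(T(\hat f)+\hat R)+\int\hat\psi\,(f_K-\hat f)+O(\Delta^2).$$
The left side differs from $\Psi(f)$ by $O(|\hat R-R_K|)$. Therefore
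$$\hat\Psi_n-\Psi(f)=S+O(\Delta^2+|\hat R-R_K|), \tag{3.8}$$
where $S$ is the sum in (3.6) minus its conditional mean.

On an aligned window, the conditional cell probabilities under $f$ and $\hat f$ agree up to a factor $1+O(\Delta)$. The same then holds for the variances of $a_I$. Since $\hat F(I)^2\operatorname{Var}_{\hat f}(a_I\mid I)=c_I^2$, the conditional variance of $S$ is $(1+O(\Delta))\sum c_I^2/n_I$. The choice of $n_I$ and the Cauchy–Schwarz inequality give
$$\frac{\hat\sigma^2}{n_2+D^2}\le\sum_I\frac{c_I^2}{n_I}\le\frac{\hat\sigma^2}{n_2}. \tag{3.9}$$

Now let the true density be $f^{(n)}\in\mathcal F_\gamma(M)$, where $f^{(n)}\to f$ in $L^2$. By (1.4) and (3.7), $\hat f\to f$ and $\hat\psi\to\psi_f$ in $L^2$, in probability. Lemma 1 gives $\hat\sigma\to\sigma(f)$ in probability, and also $\sigma(f^{(n)})\to\sigma(f)$.

The variables $\hat\sigma$ and $\Delta$ are bounded, and $n_2/n\to1$. So (3.7)–(3.9) show that $n$ times the risk at $f^{(n)}$ tends to $\sigma^2(f)$. Compactness of $\mathcal F_\gamma(M)$ gives the uniform convergence, and continuity of $\sigma$ gives equality in (2.5).

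Finally, $\hat F(I)\|a_I\|_\infty\le\sqrt{MD}\,c_I$. Thus $\sqrt n\,S$ is conditionally a sum of independent centered terms, each bounded by $C\sqrt{D/n}\to0$. Its conditional variance tends to $\sigma^2(f)$ in probability. Lindeberg's theorem and (3.8) give the normal limit. ∎

**Remark 1.** When $\sigma(f)>0$, Theorem 5 gives asymptotic confidence intervals for $\Psi(f)$, with standard error $\hat\sigma/\sqrt n$.

## 4. The Smoothness Threshold

The condition $\gamma>1/2$ cannot be weakened. To show this, we hide a perturbation of the uniform density at an unknown scale, an idea of Canonne et al. (2015). To reach the critical value $\gamma=1/2$, we also confine the perturbation to a region of unknown size.

**Theorem 6.** *Let $\Psi$ be the varextropy, extropy, entropy or varentropy, and let $\gamma>0$. For large $n$, every procedure with $n$ observations satisfies*
$$\sup_{f\in\mathcal F_\gamma(M)}E_f\big(\hat\Psi-\Psi(f)\big)^2\ge c\Big(\frac{\log n}n\Big)^{4\gamma/(2\gamma+1)}. \tag{4.1}$$
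*Consequently, the minimax risk on $\mathcal F_\gamma(M)$ is $O(1/n)$ if and only if $\gamma>1/2$. Under plain sampling, the left side of (4.1) is at least $c(\log n)^{-4\gamma}$.*

**Proof.** *Step 1: the alternatives.* Let $b=2^9$ and $\kappa=1-2/b$. A *node* of depth $\ell$ is a $b$-adic interval of length $b^{-\ell}$; it has $b$ children. For a node $v$, let $h_v$ vanish outside $v$ and on the first and last children of $v$. Let it equal $1$ on half of the other children and $-1$ on the rest.

For a large integer $L$, put $\varepsilon=(27L)^{-\gamma}$ and $\delta_j=\varepsilon b^{j/2}$. Let $k$ be the number of $j\ge0$ with $\delta_j\le1/2$, so that $k\asymp\log L$. Given $j<k$, a node $B$ of depth $j$, and $L<\ell\le2L$, call the nodes of depth $\ell$ in $B$ *active*. Define
$$f=1+\delta_j\sum_{v\text{ active}}\xi_vh_v,\qquad\xi_v\in\{-1,1\}. \tag{4.2}$$
Then $1/2\le f\le3/2$, $\|f-1\|_2^2=\kappa\varepsilon^2$, and $f=f_i$ for $i\ge27L$. So $f\in\mathcal F_\gamma(M)$.

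The varextropy of $f$ is $(\kappa\varepsilon^2-\kappa^2\varepsilon^4)/4$, and its extropy is $-(1+\kappa\varepsilon^2)/2$. Its entropy is at most $-\kappa\varepsilon^2/3$. Its varentropy is at least a constant times its varextropy, since $\log$ is bi-Lipschitz on $[\frac12,\frac32]$. In each case $|\Psi(f)-\Psi(1)|\ge c\varepsilon^2$.

Suppose that a procedure has maximal risk at most $c_1\varepsilon^4$, with $c_1$ small. Chebyshev's inequality then gives a test of uniformity whose error probability is at most $0.05$ under the uniform density and under each density (4.2). We show that this is impossible for a suitable $L$.

*Step 2: reduction to windows that are nodes.* Given a window $I$, choose $d$ with $b^{-d-1}<|I|\le b^{-d}$. Then $I\subset U$, where $U$ is a node of depth $d$ or the union of two adjacent such nodes $u',u''$.

In the second case, let $w$ be their last common ancestor, and let $w',w''$ be the children of $w$ that contain them. One reaches $u'$ from $w'$ through last children only, and $u''$ from $w''$ through first children only. Under all our densities, such children have conditional probability $1/b$. Hence
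$$F(u')/F(u'')=F(w')/F(w'').$$
To sample from $U$, we therefore sample from $w$ until the result lies in $w'\cup w''$, and then sample from $u'$ or $u''$ accordingly.

Repeating until the result lies in $I$ simulates an observation from $I$. The expected number of observations used is bounded by an absolute constant. By Markov's inequality, we obtain a test with error probabilities at most $0.1$ that uses at most $m=Cn$ windows, all of them nodes.

*Step 3: a test needs repeated visits.* View an observation from a node as a sequence of *draws*. A draw at that node selects a child, a draw at the child selects a grandchild, and so on, until depth $2L+1$ is reached. The remaining digits are uniform under every hypothesis. Let $n_v$ be the number of draws at $v$, and put
$$N_{B,\ell}=\sum_{v\subset B,\ \operatorname{depth}v=\ell}n_v(n_v-1).$$
Let $P_0$ be the law of the experiment under the uniform density. We claim that, for every $(j,B,\ell)$ as in Step 1,
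$$P_0\big(\delta_j^4N_{B,\ell}>10^{-3}\big)\ge0.7. \tag{4.3}$$

Write $\delta=\delta_j$, and let $Q$ be the law of the experiment when the $\xi_v$ are independent fair signs. Stop just before the first draw that would make $\delta^4N_{B,\ell}$ exceed $10^{-3}$. Draws at inactive nodes have the same law under $P_0$ and $Q$.

For an active $v$, let $S_v$ be the sum of the values of $h_v$ at the earlier draws at $v$. Under $Q$, the posterior mean of $\xi_v$ is $\mu_v=\tanh(S_v\operatorname{artanh}\delta)$, so $|\mu_v|\le2\delta|S_v|$. The next draw at $v$ therefore contributes
$$-\frac\kappa2\log(1-\delta^2\mu_v^2)\le4\kappa\delta^4S_v^2$$
to the Kullback–Leibler divergence $KL(P_0\|Q)$.

Under $P_0$, a draw at $v$ gives a nonzero value of $h_v$ with probability $\kappa$. The nonzero values are the steps of a simple random walk $(s_i)$. Their number $\nu$ in the stopped experiment is a bounded stopping time for this walk, when all other randomness is included in the initial $\sigma$-field. So $v$ contributes at most $4\delta^4x$ in total, where $x=E_0\sum_{i<\nu}s_i^2$.

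Put $y=E_0\,\nu(\nu-1)$. The martingale $z_i=s_i^2-i$ satisfies $E_0z_\nu^2=4x$. Optional stopping gives
$$x=E_0[(\nu-1)_+z_\nu]+\frac y2\le2\sqrt{xy}+\frac y2,$$
and hence $x\le5y$. Since $\nu\le n_v$, summation over $v$ bounds the divergence of the stopped experiments by $20\cdot10^{-3}$. By Pinsker's inequality, their total variation distance is at most $0.1$. Thus
$$0.1\ge Q(\text{accept})\ge P_0(\text{accept})-P_0(\text{stopped})-0.1\ge0.8-P_0(\text{stopped}),$$
which proves (4.3).

*Step 4: repeated visits cannot be frequent at all scales.* Let $\phi(x)=\min(x,x^{1/4})$. This function is increasing, concave and subadditive. It satisfies $\phi(x)\le\sqrt x$, and $\phi(ax)\le a^{1/4}\phi(x)$ for $a\le1$. For $y>0$,
$$\sum_{j\ge0}b^{-j}\phi(b^{2j}y^2)=y\sum_{j\ge0}\min\big(b^jy,(b^jy)^{-1/2}\big)\le3y. \tag{4.4}$$
For $k\le\ell\le2L$, define
$$\Phi_\ell=\sum_{j<k}b^{-j}\sum_{\operatorname{depth}B=j}E_0\,\phi(\delta_j^4N_{B,\ell}).$$
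There are at most $m$ draws at each depth, so $\phi(x)\le\sqrt x$ gives $\Phi_k\le k\varepsilon^2m$.

For $\ell>k$ and $v$ of depth $\ell$, write $n_v=n_v'+q_v$. Here $q_v$ counts the uses of $v$ as a window, and $n_v'$ counts the arrivals from its parent. Define $N'_{B,\ell}$ as $N_{B,\ell}$, with $n_v'$ in place of $n_v$. Expanding $n_v(n_v-1)$ gives
$$N_{B,\ell}\le2N'_{B,\ell}+3\sum_{v\subset B,\ \operatorname{depth}v=\ell}q_v^2. \tag{4.5}$$

Consider a draw at a node of depth $\ell-1$ in $B$ that has already had $i$ draws. It increases $N_{B,\ell-1}$ by $2i$. Under $P_0$, it increases $N'_{B,\ell}$ by $2i/b$ in conditional mean. Thus, along the sequence of draws, $N_{B,\ell-1}/b$ is the predictable compensator of $N'_{B,\ell}$.

For an increasing process $Y$ starting from $0$, with compensator $\tilde Y$, the terminal values satisfy $E\phi(Y)\le2E\phi(\tilde Y)$ (Burkholder, 1973). Indeed, stopping just before $\tilde Y$ exceeds $\lambda$ gives
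$$E(Y\wedge\lambda)\le E(\tilde Y\wedge\lambda)+\lambda P(\tilde Y>\lambda)\le2E(\tilde Y\wedge\lambda),$$
and $\phi$ is a positive mixture of the functions $x\wedge\lambda$. Since $2(2/b)^{1/4}=1/2$, we get
$$E_0\,\phi(2\delta_j^4N'_{B,\ell})\le\tfrac12E_0\,\phi(\delta_j^4N_{B,\ell-1}).$$
Together with (4.4) and (4.5), this yields
$$\Phi_\ell\le\tfrac12\Phi_{\ell-1}+6\varepsilon^2E_0\sum_{\operatorname{depth}v=\ell}q_v.$$
The sum of all the $q_v$ is at most $m$. Hence, for large $L$,
$$\sum_{\ell=L+1}^{2L}\Phi_\ell\le(k2^{k-L}+12)\varepsilon^2m\le13\varepsilon^2m. \tag{4.6}$$

*Step 5: conclusion.* By (4.3), the left side of (4.6) is at least $7\cdot10^{-4}kL$. Therefore $L^{1+2\gamma}\log L\le Cn$. This fails for
$$L=\big\lceil A(n/\log n)^{1/(1+2\gamma)}\big\rceil$$
when $A$ is a large constant. For this $L$ the maximal risk exceeds $c_1\varepsilon^4$, which is (4.1). For $\gamma\le1/2$, the right side of (4.1) is at least $c(\log n)/n$. Theorem 5 covers $\gamma>1/2$.

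Under plain sampling, all windows are already nodes. Take $L=\lceil3\log_bn\rceil$. Then $P_0(N_{B,\ell}>0)\le n^2b^{-L}\le1/n$, which contradicts (4.3). So the maximal risk exceeds $c_1\varepsilon^4\ge c(\log n)^{-4\gamma}$. ∎

## 5. Concluding Remarks

When the truncation limits can be chosen, the Fisher information of a score is governed by its BMO norm. The efficiency bound is then the squared $H^1$ norm of the influence function, and an optimal atomic decomposition prescribes the windows and their sample sizes. For varextropy, extropy, entropy and varentropy, this bound is attained uniformly on $\mathcal F_\gamma(M)$ exactly when $\gamma>1/2$. Theorem 3 gives the interval varextropy and the interval varentropy an operational meaning.

The results are asymptotic, and the sample sizes in Section 3 were chosen for the proof rather than for moderate $n$. The gains rely on counting only the observations that fall in the chosen windows. We have not determined the exact minimax rate for $\gamma\le1/2$, nor treated densities that approach zero.
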